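\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\transp}{{\sf T}}
\newcommand{\define}{\triangleq}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\Dblk}{\mathcal{D}_{\rm blk}}
\newcommand{\sbar}{\bar{\sigma}}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\begin{document}

\title{A Characterization of Robust D-Stability by Online Retuning, with Application to Decentralized Self-Tuning Integral Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D-stability guarantees that $\dot x = DAx$ is stable for all constant positive gains. We ask how fast the gains may be changed by agents who do not coordinate. If $A$ is robustly block D-stable with complex robustness radius $\nu$, then the local rule $|\dot d_i| \leq \delta d_i^2$ with $\delta = c\nu^2/\|A\|$ keeps the $L^2$ gain at most $10/\nu$. The constant $c$ is absolute, so neither the number of loops nor the spread of their gains enters. The order of $\delta$ is optimal in the worst case. For scalar blocks, robust D-stability is also necessary for convergence under any rule of this form. For stable LTI plants with a robustly block D-stable steady-state gain, we obtain limits for online tuning of decentralized integral controllers, and a parameter-free decentralized self-tuning law.
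\end{abstract}

\section{Introduction}

A Hurwitz matrix is \emph{block $D$-stable} if it stays Hurwitz when each block row is multiplied by its own positive gain, and \emph{robustly} so if all nearby matrices have this property too \cite{Johnson,Hartfiel,Abed}. These notions govern multi-parameter singular perturbations \cite{KK,Abed} and decentralized integral control \cite{CM}. Casasanta and Simpson-Porco \cite{CSP} recently characterized the robust property by a uniform bound on the solutions of a Lyapunov equation. They deduced that, under this property, local integral controllers
\[
\dot\eta_i = -\varepsilon_i e_i, \qquad u_i = K_i \eta_i
\]
around a stable plant give a stable closed loop, for any subset of closed loops and all small constant gains $\varepsilon_i$.

The gains are meant to be tuned while the plant runs, and stability of each frozen setting does not make this safe. Take the robustly $D$-stable matrix $A = \left[\begin{smallmatrix} -1 & 2 \\ -2 & -1\end{smallmatrix}\right]$ in $\dot x = DAx$, and let the two loops take turns being active until they settle. Each round multiplies $x_2$ by about $-4$, however low the gains and however long the turns. This raises our question. \emph{Is there a speed limit that each loop can obey, knowing only its own gain, under which the whole system remains stable?}

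Classical results on slowly varying systems \cite{Desoer,IOP} do not supply one. They limit $\|\dot DA\|$ in terms of the worst frozen decay rate, so every loop must wait for the slowest one. Multi-timescale stochastic approximation allows very different varying gains, but assumes a fixed ordering of the time scales \cite{KT,Deb}. The time-varying and adaptive low-gain integrators of \cite{LT,FLR} use a single gain. If $A$ has a block diagonal Lyapunov matrix $P$, then differentiating $x^\transp PD^{-1}x$ answers the question. Robustly block $D$-stable matrices need not have one, as the example in \cite{CSP} shows.

\smallskip

\textit{Contributions:} We show that under robust block $D$-stability it suffices to limit the rate of change of each integral time $1/d_i$. The limit depends only on the norm and robustness radius of $A$, and not on the number or sizes of the blocks (Theorem~\ref{T:main}). For scalar blocks, a $D$-stable matrix that is not robustly $D$-stable can be destabilized within any such limit by modulating one gain (Theorem~\ref{T:nec}). Our limit is optimal in the worst case, up to a constant factor (Theorem~\ref{T:sharp}). We then extend the integral control theorem of \cite{CSP} to time-varying gains, with a formula for the gain threshold, which is qualitative there (Theorem~\ref{T:loop}). Finally, we give a local tuning law that needs no knowledge of either limit (Theorem~\ref{T:adapt}).

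\smallskip

\textit{Notation:} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $s_{\min}$ for the least singular value, and $\jj = \sqrt{-1}$. The $L^2$ norms of a signal on $\real$ and on $[t_0,t]$ are $\|\cdot\|_2$ and $\|\cdot\|_{2,t}$. The space $H^1$ consists of the $L^2$ signals with derivative in $L^2$. For $\sigma \subseteq \mathcal{I}_N \define \{1,\ldots,N\}$ with complement $\sbar$, subscripts as in $x_\sigma$ and $A_{\sigma,\sbar}$ select blocks.

\section{Review of Block $D$-Stability and Its Margins}

Let $A \in \real^{n\times n}$ have diagonal blocks of sizes $n_1,\ldots,n_N$. Let $\Dblk$ be the set of matrices $D = \blkdiag(d_1I_{n_1},\ldots,d_NI_{n_N})$ with all $d_i>0$. Throughout, $\tau_i \define 1/d_i$ and $T \define D^{-1}$. When all $n_i=1$ we speak of \emph{scalar blocks} and omit the word ``block''.

\begin{definition}
The matrix $A$ is \emph{block $D$-stable} if all $DA$ with $D\in\Dblk$ are Hurwitz. It is \emph{robustly block $D$-stable}, with margin $\mu>0$, if the same holds for all real $A+B$ with $\|B\|\leq\mu$.
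\end{definition}

Block principal submatrices inherit the robust property \cite[Proposition 2]{CSP}. We measure robustness by
\[
\nu(A) \define \inf\nolimits_{T\in\Dblk} s_{\min}(\jj T - A) \leq \|A\|.
\]
By scaling, conjugation and continuity,
\begin{equation}\label{eq:res}
s_{\min}(\jj\omega T-A)\geq\nu(A), \qquad \omega\in\real,\ T\in\Dblk.
\end{equation}
Stability can be lost only through the imaginary axis. Hence, for block $D$-stable $A$, the number $\nu(A)$ is the robustness radius with respect to \emph{complex} perturbations. The next result is proved in the Appendix.

\begin{proposition}\label{P:margin}
A block $D$-stable matrix $A$ is robustly block $D$-stable if and only if $\nu(A)>0$. If it has margin $\mu$, then $\nu(A)\geq\mu^2/(9\|A\|)$, and $\nu(A_{\sigma,\sigma})\geq\nu(A)$ for all $\sigma\neq\emptyset$.
\end{proposition}

\section{Main Results: Robust Block $D$-Stability and Online Retuning}

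Consider the time-varying system
\begin{equation}\label{eq:sys}
\dot x = D(t)(Ax+f), \qquad t\geq t_0,
\end{equation}
where the input $f$ is locally square integrable.

\begin{definition}
A schedule $t\mapsto D(t)\in\Dblk$ is \emph{$\delta$-slow} if each $\tau_i$ is $\delta$-Lipschitz. Equivalently, each $d_i$ is locally Lipschitz and $|\dot d_i|\leq\delta d_i^2$ almost everywhere.
\end{definition}

This rule imposes no relation between different gains. Their ratios may be unbounded, and their order may change infinitely often. Put $E(t)\define x(t)^\transp T(t)x(t)$ and $d_{\min}\define\min_i d_i$.

\begin{theorem}\label{T:main}
There is an absolute constant $c>0$ with the following property. Let $A$ be robustly block $D$-stable, with $a\define\|A\|$ and $\nu\define\nu(A)$, and let $D$ be $\delta$-slow with $\delta\leq c\nu^2/a$. Then every solution of \eqref{eq:sys} satisfies
\begin{equation}\label{eq:gain}
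\nu\|x\|_{2,t}\leq 21\sqrt{aE(t_0)}+10\|f\|_{2,t}, \qquad t\geq t_0.
\end{equation}
If $f=0$, then
\begin{equation}\label{eq:decay}
E(t)\leq \frac{1323\,a^2}{\nu^2}\exp\Big(-\frac{\nu^2}{441\,a}\int_{t_0}^t d_{\min}\Big)E(t_0),
\end{equation}
and $x(t)\to0$ provided that $D$ is bounded.

Conversely, if for some $\delta$ the $L^2$ gain from $f$ to $x$ is bounded uniformly over all $\delta$-slow schedules, then $A$ is robustly block $D$-stable.
\end{theorem}

By Proposition~\ref{P:margin}, the rate $\delta=c\mu^4/(81a^3)$ is admissible in terms of the real margin.

\begin{proof}
For the converse, take $D$ constant. A finite gain makes $DA$ Hurwitz and bounds $\|(\jj T-A)^{-1}\|$, so Proposition~\ref{P:margin} applies.

For the direct statement, dividing $A$, $T$ and $f$ by $a$ leaves $x$ unchanged and divides $\nu$, $\delta$ and $E$ by $a$. We may thus assume $a=1$ and $\delta=c\nu^2$, where $c\leq1/16$ is chosen below.

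\emph{Step 1: an estimate on the whole line.} No single time window suits all the loops. We therefore split the signal into frequency bands, and freeze the gains over a different window in each band. Fix a real even Schwartz function $\psi$ whose Fourier transform is supported in $1/2\leq|\omega|\leq2$ and satisfies $\int_0^\infty\hat\psi(\omega)^2\,d\omega/\omega=1$. The Littlewood--Paley filters
\[
(Q_\lambda x)(t)\define\int\psi(u)\,x(t-u/\lambda)\,du, \qquad \lambda>0,
\]
commute with $A$ and with differentiation. By Plancherel's theorem,
\begin{equation}\label{eq:LP}
\int_0^\infty\|Q_\lambda x\|_2^2\,\frac{d\lambda}{\lambda}=\|x\|_2^2.
\end{equation}

We use two lemmas, proved in the Appendix. In both, $T\colon\real\to\Dblk$ is bounded and $\delta$-Lipschitz with $0<\delta\leq1/16$, and $C_1,C_2$ are absolute constants.

\begin{lemma}\label{L:band}
Let $\|A\|=1$ and $\nu=\nu(A)>0$. If $y\in L^2$ has Fourier support in $\lambda/2\leq|\omega|\leq2\lambda$, then
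\[
\nu\|y\|_2\leq9\|(I+\lambda T)^{-1}(T\dot y-Ay)\|_2+C_1\sqrt\delta\,\|y\|_2.
\]
\end{lemma}

\begin{lemma}\label{L:comm}
For $x\in H^1$, let $r_\lambda\define TQ_\lambda\dot x-Q_\lambda(T\dot x)$. Then
\[
\int_0^\infty\|(I+\lambda T)^{-1}r_\lambda\|_2^2\,\frac{d\lambda}{\lambda}\leq C_2^2\,\delta\,\|x\|_2^2.
\]
\end{lemma}

The first lemma is a frozen-time estimate in the spirit of \cite{ZW}. The second is an elementary relative of Calder\'on's commutator estimate \cite{Calderon}, and controls the leakage between bands. It does not involve $A$ and can be proved one block at a time, which is why $N$ does not appear.

Let $x\in H^1$ and $f=T\dot x-Ax$. Then $y=Q_\lambda x$ satisfies $T\dot y-Ay=Q_\lambda f+r_\lambda$. Apply Lemma~\ref{L:band} and take norms in $L^2(d\lambda/\lambda)$. By \eqref{eq:LP} and Lemma~\ref{L:comm},
\[
\nu\|x\|_2\leq9\|f\|_2+(C_1+9C_2)\sqrt\delta\,\|x\|_2.
\]
Choosing $c$ so that $(C_1+9C_2)\sqrt c\leq1/10$ gives
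\begin{equation}\label{eq:apriori}
\nu\|x\|_2\leq10\|T\dot x-Ax\|_2, \qquad x\in H^1.
\end{equation}

\emph{Step 2: causality.} Fix $t_1>t_0$. Outside $[t_0,t_1]$, continue $T$ by its endpoint values and $f$ by zero. For $\theta\in[0,1]$, the functions $T_\theta\define(1-\theta)I+\theta T$ are $\delta$-Lipschitz, and are bounded above and away from zero uniformly in $\theta$. Regard $L_\theta x\define T_\theta\dot x-Ax$ as an operator between the subspaces of $H^1$ and $L^2$ of signals that vanish before $t_0$.

By \eqref{eq:apriori} and $\dot x=T_\theta^{-1}(Ax+L_\theta x)$, the operators $L_\theta$ are uniformly bounded below. Since $A$ is Hurwitz, $L_0$ is onto. The method of continuity \cite[Theorem 5.2]{GT} shows that $L_1$ is onto. Hence the solution of \eqref{eq:sys} with $x(t_0)=0$ lies in $H^1$, and \eqref{eq:apriori} gives $\nu\|x\|_{2,t_1}\leq10\|f\|_{2,t_1}$.

\emph{Step 3: initial conditions.} Let $\dot p=-Dp$ with $p(t_0)=x(t_0)$. Then
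\[
\tfrac{d}{dt}\,p^\transp Tp=-2|p|^2+p^\transp\dot Tp\leq-|p|^2,
\]
so $\|p\|_{2,t}^2\leq E(t_0)$. The difference $x-p$ solves \eqref{eq:sys} from rest with input $f+(A+I)p$. Step 2 now yields \eqref{eq:gain}.

\emph{Step 4: a Lyapunov function.} Let $f=0$ and $V(t)\define\int_t^\infty|x|^2$. By \eqref{eq:gain} with initial time $t$, we have $V\leq441E/\nu^2$. Each $\tau_i$ grows at most linearly, so $\int^\infty d_{\min}=\infty$. Since $d_{\min}E\leq|x|^2$ is integrable, $\liminf_{t\to\infty}E=0$. Together with
\[
\dot E=2x^\transp Ax+x^\transp\dot Tx\geq-3|x|^2,
\]
this gives $E\leq3V$. Finally, $\dot V\leq-d_{\min}E\leq-\nu^2d_{\min}V/441$, which proves \eqref{eq:decay}. Thus $E\to0$, and $|x|^2\leq\|D\|E$ gives the last claim.
\end{proof}

\subsection{Necessity of Robustness}

The converse in Theorem~\ref{T:main} assumes a uniform gain bound. For scalar blocks, convergence alone forces robustness.

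\begin{theorem}\label{T:nec}
Let the blocks be scalar. Then $A$ is robustly $D$-stable if and only if there is $\delta>0$ such that, for every periodic $\delta$-slow schedule, all solutions of $\dot x=D(t)Ax$ tend to zero.

Moreover, if $A$ is $D$-stable but not robustly so, then for each $\delta>0$ some smooth periodic $\delta$-slow schedule admits an exponentially growing solution. Only one gain need vary, and its relative variation can be made arbitrarily small.
\end{theorem}

\begin{proof}
In view of Theorem~\ref{T:main}, and since constant schedules are $\delta$-slow, it suffices to prove the second statement. The mechanism is parametric resonance. The difficulty is to find a loop that both senses a lightly damped mode and is fast enough to be modulated at its frequency. The following lemma, proved in the Appendix, provides one.

\begin{lemma}\label{L:res}
Let the blocks be scalar, and let $A$ be $D$-stable but not robustly so. Then for some index $i$,
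\[
\sup\nolimits_{T\in\Dblk}\ \min\{1,\tau_i\}\,\big|[(\jj T-A)^{-1}]_{ii}\big|=\infty.
\]
\end{lemma}

Fix this $i$. For constant $T$, let $H(s)\define s\tau_i[(sT-A)^{-1}]_{ii}$, the transfer function of \eqref{eq:sys} from $f_i$ to $\tau_i\dot x_i$. By the lemma, there is a sequence of matrices $T$ along which
\begin{equation}\label{eq:big}
\max\{1,\tau_i\}/|H(\jj)|\to0.
\end{equation}
All limits and $O(\cdot)$ terms below refer to this sequence.

We first find a harmonic at which $H$ stays bounded. We have $H=q/p$, where
\[
p(s)=\det(sT-A)=\sum\nolimits_{\sigma}\det(-A_{\sbar,\sbar})\prod\nolimits_{k\in\sigma}(s\tau_k),
\]
and $q$ is the part of this sum with $i\in\sigma$. The eigenvalues of $A_{\sbar,\sbar}$ are limits of eigenvalues of Hurwitz matrices $DA$, so $\det(-A_{\sbar,\sbar})\geq0$. Hence $p/p(1)$ and $q/p(1)$ have coefficients in $[0,1]$. Along a subsequence, $p/p(1)$ converges to a nonzero polynomial. Choose an odd $m\geq3$ such that $\jj m$ is not a root of the limit. Then $H(\jj m)=O(1)$.

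For each $T$, choose $\rho>0$ so small that $H_1\define H(\rho+\jj)$ and $H_m\define H(\rho+\jj m)$ satisfy $|H_1|\geq|H(\jj)|/2$ and $|H_m|\leq|H(\jj m)|+1$. Put $\kappa\define1/|H_1|$. By \eqref{eq:big}, $\kappa\to0$ and $\tau_i\kappa\to0$. For real $|\beta|\leq2\kappa$, define
\begin{align*}
v(t)&\define\im(e^{\jj t}/H_1)+\beta\cos mt,\\
y(t)&\define\sin t+\beta\re(H_me^{\jj mt}).
\end{align*}
When $\kappa$ is small, $y$ has exactly one zero $t_\beta$ in $[-\pi/2,\pi/2]$. This zero is simple, is continuous in $\beta$, and is $O(\kappa)$. At $\beta=\pm2\kappa$, the number $v(t_\beta)$ has the sign of $\beta$. We may therefore fix $\beta$ with $v(t_\beta)=0$.

On $[-\pi/2,\pi/2]$, in the $C^1$ norm, $v(t)/(t-t_\beta)$ is $O(\kappa)$, and $y(t)/(t-t_\beta)$ is within $O(\kappa)$ of $(\sin t)/t$. Both $v$ and $y$ change sign under a shift by $\pi$. Hence $h\define-v/y$ is smooth and $\pi$-periodic, with $|h|+|\dot h|=O(\kappa)$.

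Now drive \eqref{eq:sys}, with constant $T$, by $f_i=e^{\rho t}v$ and $f_k=0$ for $k\neq i$. By the definition of $H$, there is a solution with $\tau_i\dot x_i=e^{\rho t}y$. It satisfies
\[
\tau_i(1+h)\dot x_i=\tau_i\dot x_i-f_i=(Ax)_i.
\]
So this exponentially growing $x$ solves the unforced system in which $\tau_i$ is replaced by $\tau_i(1+h(t))$. That schedule is $O(\tau_i\kappa)$-slow and has relative variation $O(\kappa)$.
\end{proof}

Theorem~\ref{T:nec} does not extend to general blocks. Take $n_1=2$, $n_2=1$ and $A=\blkdiag(J,-1)S$, where
\[
J\define\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad S\define\begin{bmatrix}1&0&1\\0&1&0\\1&0&2\end{bmatrix}>0.
\]
With $y=Sx$, every schedule gives $\frac{d}{dt}x^\transp Sx=-2d_2y_3^2$. If $y_3\equiv0$, then $\dot y_3=-d_1y_2$ and $\dot y_2=d_1y_1$, so $y\equiv0$. LaSalle's principle yields convergence for every continuous periodic schedule. Yet $A_{1,1}=J$ is not Hurwitz, so $A$ is not robustly block $D$-stable.

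\subsection{Sharpness of the Speed Limit}

\begin{theorem}\label{T:sharp}
There are a constant $C$ and robustly block $D$-stable matrices $A_\gamma$, with two blocks of sizes $6$ and $8$, such that $\|A_\gamma\|\to1$ and $\nu(A_\gamma)\to0$ as $\gamma\downarrow0$, and the following holds. For all small $\gamma$, some smooth periodic $C\nu(A_\gamma)^2$-slow schedule gives $\dot x=D(t)A_\gamma x$ an exponentially growing solution.
\end{theorem}

\begin{proof}
We build two feedback cycles that cancel whenever the gains are constant. Split seven nodes into the groups $\{1,2,3\}$ and $\{4,5,6,7\}$, and take the cycles
\[
1\to2\to4\to5\to1,\qquad 1\to6\to3\to7\to1.
\]
Give the arc $5\to1$ weight $16$, the arc $7\to1$ weight $-16$, and all other arcs weight $1$. Let $W_r$ be the weighted adjacency matrix after each arc between the two groups is multiplied by $r$. The first cycle has two such arcs and the second has four. So for $Z=\blkdiag(z_1I_3,z_2I_4)$,
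\begin{equation}\label{eq:det}
\det(Z-W_r)=z_1^3z_2^4-16(r^2-r^4)z_1z_2^2.
\end{equation}
By Cramer's rule, $(Z-W_1)^{-1}$ is bounded on $|z_1|,|z_2|\geq1$.

Put $B\define W_1-I$, and let $A_\gamma\define I_7\otimes J+\gamma B\otimes I_2$ be the real form of $\jj I+\gamma B$. Then $sT-A_\gamma$ is unitarily similar to the direct sum of the two matrices $\gamma(Z-W_1)$ with $z_i=1+(s\tau_i\pm\jj)/\gamma$. For $\re s\geq0$ we have $\re z_i\geq1$. Thus $A_\gamma$ is block $D$-stable, and $\nu(A_\gamma)\geq c'\gamma$ for some $c'>0$. Taking $T=I$ gives $\nu(A_\gamma)\leq\gamma\|B\|$.

Choose a real $b$ such that $e^{\jj b\sin s}$ has mean $1/2$. This is possible because the mean is the Bessel function $J_0(b)$. Let $\Pi\define\blkdiag(I_3,0)$ and $\theta(s)\define mb\cos ms$, where $m$ is a positive integer, and consider
\begin{equation}\label{eq:env}
w'=(B+\jj\theta(s)\Pi)w, \qquad w\in\mathbb{C}^7.
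\end{equation}
The substitution $w=e^{\jj b\sin(ms)\Pi}\tilde w$ removes the term in $\theta$ and multiplies the arcs between the groups by $e^{\pm\jj b\sin ms}$. By averaging, the transition matrix of \eqref{eq:env} over $[0,2\pi]$ tends to $e^{2\pi(W_{1/2}-I)}$ as $m\to\infty$. By \eqref{eq:det}, $W_{1/2}$ has the eigenvalue $3^{1/4}>1$. Fix $m$ so that \eqref{eq:env} has a Floquet multiplier of modulus greater than one.

Now take $d_1(t)=1+\gamma\theta(\gamma t)$ and $d_2=1$, which is an $O(\gamma^2)$-slow schedule. In complex coordinates, $x(t)=e^{\jj t}w(\gamma t)$ transforms $\dot x=D(t)A_\gamma x$ into
\[
w'=(B+\jj\theta\Pi+\gamma\theta\Pi B)w.
\]
For small $\gamma$, this equation retains the unstable multiplier.
\end{proof}

The exponent in the rule $|\dot d_i|\leq\delta d_i^2$ is also optimal. If $D(t)$ is one of these destabilizing schedules, then so is $rD(rt)$ for every $r>0$. Its gains are of order $r$ and its rates are $O(r^2)$. For small $r$ it therefore obeys any given rule $|\dot d_i|\leq g(d_i)$ with $g(d)/d^2\to\infty$ as $d\downarrow0$. In particular, no limit on $|\dot d_i|$ or on $|\dot d_i|/d_i$ suffices.

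\section{Application to Decentralized Integral Control}

Consider a plant with $N$ input--error pairs $(u_i,e_i)$,
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot x&=A_px+B_pu+B_ww,\\
e&=C_px+D_pu+D_ww,
\end{aligned}
\end{equation}
where $A_p$ is Hurwitz and $w$ is constant. Let $G(s)$ be its transfer function from $u$ to $e$. The loops in a set $\sigma$ are closed by
\begin{equation}\label{eq:ctrl}
\dot\eta_i=-\varepsilon_i(t)e_i,\qquad u_i=K_i\eta_i,\qquad i\in\sigma,
\end{equation}
and the other inputs are held constant. Write $K=\blkdiag(K_i)$ and $\mathcal{E}=\blkdiag(\varepsilon_iI)$. Set $A\define-G(0)K$, $a\define\|A\|$ and $\nu\define\nu(A)$. Fix $\ell>0$ such that
\[
\|(G(\jj\omega)-G(0))K\|\leq\ell|\omega|,\qquad\omega\in\real.
\]
We study a time-varying version of \cite[Problem 1]{CSP}.

\begin{problem}\label{Prob}
Find $\varepsilon^\star,\delta^\star>0$ such that, for every $\sigma$ and all locally Lipschitz gains with $0<\varepsilon_i\leq\varepsilon^\star$ and $|\dot\varepsilon_i|\leq\delta^\star\varepsilon_i^2$, every solution of \eqref{eq:plant}--\eqref{eq:ctrl} converges to the unique equilibrium.
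\end{problem}

\subsection{Main Stability Result}

\begin{theorem}\label{T:loop}
If $A_p$ is Hurwitz and $A=-G(0)K$ is robustly block $D$-stable, then Problem~\ref{Prob} is solved by
\[
\varepsilon^\star=\frac{\nu}{22\,a\ell},\qquad\delta^\star=\frac{c\nu^2}{a}.
\]
Convergence is exponential if the gains are bounded away from zero.
\end{theorem}

\begin{proof}
Passing to a subset of the loops does not increase $a$ or $\ell$, and does not decrease $\nu$ by Proposition~\ref{P:margin}. Absorbing the unused inputs into $w$, we may assume $\sigma=\mathcal{I}_N$. Since $A_p$ and $A$ are invertible, there is a unique equilibrium $(\bar x,\bar\eta)$. Put $z\define\eta-\bar\eta$ and $\xi\define x+A_p^{-1}(B_pu+B_ww)$. Then
\begin{equation}\label{eq:cl}
\begin{aligned}
\dot\xi&=A_p\xi+A_p^{-1}B_pK\dot z, &\quad y&\define C_p\xi,\\
\dot z&=\mathcal{E}(t)(Az-y), &\quad e&=y-Az.
\end{aligned}
\end{equation}
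The transfer function from $\dot z$ to $y$ is $(G(s)-G(0))K/s$. Hence, for a constant $C_0$ depending only on the plant,
\begin{equation}\label{eq:fast}
\|y\|_{2,t}\leq C_0|\xi(t_0)|+\ell\|\dot z\|_{2,t}.
\end{equation}
Theorem~\ref{T:main}, with $E=z^\transp\mathcal{E}^{-1}z$, gives
\begin{equation}\label{eq:slow}
\|e\|_{2,t}\leq\frac{21a}{\nu}\sqrt{aE(t_0)}+\frac{11a}{\nu}\|y\|_{2,t}.
\end{equation}
Since $|\dot z|\leq\varepsilon^\star|e|$, the loop gain of \eqref{eq:fast}--\eqref{eq:slow} is at most $1/2$. So $e$, $y$ and $\dot z$ are square integrable, and hence so are $z$, $\xi$ and $\dot\xi$. It follows that $(\xi,z)\to0$.

If $\mathcal{E}^{-1}$ is bounded, the same estimates bound $\int_{t_0}^\infty|(\xi,z)|^2$ by a multiple of $|(\xi,z)(t_0)|^2$, uniformly in $t_0$. For a linear system with bounded coefficients, this implies exponential stability \cite{Datko}.
\end{proof}

\subsection{A Self-Tuning Controller}

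The loops can do without the values of $\varepsilon^\star$ and $\delta^\star$. Let each closed loop run
\begin{equation}\label{eq:adapt}
\dot k_i=|e_i|^2,\quad\ \dot\varepsilon_i=\frac1{k_i}-\varepsilon_i^3,\quad\ k_i(0)=\varepsilon_i(0)=1.
\end{equation}
Lowering a gain according to the accumulated squared error is an idea from centralized adaptive control \cite{LT}. The second equation adds a rate limit, which makes any gain that tends to zero eventually $\delta^\star$-slow.

\begin{theorem}\label{T:adapt}
Under the assumptions of Theorem~\ref{T:loop}, for every $\sigma$, every solution of \eqref{eq:plant}, \eqref{eq:ctrl}, \eqref{eq:adapt} exists for all $t\geq0$. The state $(x,\eta_\sigma)$ converges to the equilibrium, $e_\sigma\to0$, and each gain converges to a positive limit.
\end{theorem}

\begin{proof}
As before, assume that all loops are closed. The function $q_i\define\varepsilon_i^3-1/k_i$ satisfies $q_i(0)=0$ and $\dot q_i\geq-3\varepsilon_i^2q_i$, so $q_i\geq0$. Therefore
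\begin{equation}\label{eq:inv}
k_i^{-1/3}\leq\varepsilon_i\leq1,\qquad-\varepsilon_i^3\leq\dot\varepsilon_i\leq0.
\end{equation}
Thus \eqref{eq:cl} has bounded coefficients, and solutions are global. Both $k_i$ and $\varepsilon_i$ are monotone, and \eqref{eq:adapt} forces $\varepsilon_i(\infty)^3=1/k_i(\infty)$.

Suppose that $\alpha\define\{i\mid k_i\to\infty\}$ is nonempty. For $i\notin\alpha$, the signals $e_i$ and $\dot z_i$ are square integrable. Choose $t_0$ so that $\varepsilon_i(t_0)\leq\min\{\varepsilon^\star,\delta^\star\}$ for all $i\in\alpha$. By \eqref{eq:inv}, $\mathcal{E}_\alpha$ is $\delta^\star$-slow after $t_0$. Put $F\define A_{\alpha,\alpha}^{-1}A_{\alpha,\bar\alpha}$ and $\zeta\define z_\alpha+Fz_{\bar\alpha}$. Then $e_\alpha=y_\alpha-A_{\alpha,\alpha}\zeta$, and
\[
\dot\zeta=\mathcal{E}_\alpha\big(A_{\alpha,\alpha}\zeta-y_\alpha+\mathcal{E}_\alpha^{-1}F\dot z_{\bar\alpha}\big).
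\]
The function $\bar\tau(t)\define\max_{i\in\alpha}1/\varepsilon_i(t)\geq1$ is nondecreasing. With $C$ denoting constants independent of $t$, Theorem~\ref{T:main} and \eqref{eq:fast} give
\begin{align*}
\|e_\alpha\|_{2,t}&\leq C\bar\tau(t)+(11a/\nu)\|y\|_{2,t},\\
\|y\|_{2,t}&\leq C+\ell\varepsilon^\star\|e_\alpha\|_{2,t}.
\end{align*}
Hence $\|e_\alpha\|_{2,t}\leq C\bar\tau(t)$, and by \eqref{eq:inv},
\[
\bar\tau(t)^3\leq\max\nolimits_{i\in\alpha}k_i(t)\leq C\bar\tau(t)^2.
\]
This contradicts $\bar\tau\to\infty$. So every $k_i$ is bounded, and every $\varepsilon_i(\infty)$ is positive. In particular, $e$ and $\dot z$ are square integrable. By \eqref{eq:cl}, so are $\xi$, $\dot\xi$ and $z=A^{-1}(y-e)$, whence $(\xi,z)\to0$.
\end{proof}

\section{Conclusion}

Robust block $D$-stability lets each loop retune on its own time scale, at a rate that does not deteriorate with the number of loops. For scalar blocks, this tolerance characterizes the property. We have not computed the best constant $c$, nor the optimal order of the rate in terms of the real margin $\mu$.

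\appendix[Supporting Proofs]

\begin{proof}[Proof of Proposition~\ref{P:margin}]
If $\|B\|<\nu(A)$, then by \eqref{eq:res} no matrix $D(A+\theta B)$ with $\theta\in[0,1]$ has an imaginary eigenvalue. So $\nu(A)>0$ implies robustness.

Now let $A$ have margin $\mu$, and scale so that $\|A\|=1$ and hence $\mu\leq1$. For real $\|B\|<\mu$, the matrix $A+B$ is robustly block $D$-stable, so its block principal submatrices are invertible. Thus $s_{\min}(A_{\sigma,\sigma})\geq\mu$ for all $\sigma\neq\emptyset$.

Let $(\jj T-A)x=b$ with $|x|=1$. After a change of phase, $x=u+\jj v$ with real $u\perp v$ and $|u|\geq|v|$. If $v\neq0$, the real matrix
\[
B=(\re b)u^\transp/|u|^2+(\im b)v^\transp/|v|^2
\]
has norm at most $|b|/|v|$ and satisfies $(\jj T-A-B)x=0$. In all cases, then, $|v|\leq\beta\define|b|/\mu$.

Let $\sigma=\{i\mid\tau_i\leq1\}$. The equations $Tu=Av+\im b$ and $Au=-Tv-\re b$ give $|u_{\sbar}|\leq2\beta$ and $|(Au)_\sigma|\leq2\beta$. Hence $\mu|u_\sigma|\leq4\beta$, and $2^{-1/2}\leq|u|\leq6|b|/\mu^2$. This proves $\nu(A)\geq\mu^2/9$.

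Finally, for any $\sigma\neq\emptyset$, the $(\sigma,\sigma)$ block of $(\jj T-A)^{-1}$ tends to $(\jj T_\sigma-A_{\sigma,\sigma})^{-1}$ as $\tau_i\to\infty$ for all $i\in\sbar$. So $\nu(A_{\sigma,\sigma})\geq\nu(A)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:band}]
Replacing $y(t)$ by $y(t/\lambda)$ and $T(t)$ by $\lambda T(t/\lambda)$, we may take $\lambda=1$. The matrix $F(t)\define(I+T(t))^{-1}$ is $\delta$-Lipschitz, and
\[
Ly\define F(T\dot y-Ay)=\dot y-F(\dot y+Ay).
\]
Let $L_s$ be this operator with $F$ frozen at time $s$. Its inverse has frequency response $R(I+T(s))$, where $R=(\jj\omega T(s)-A)^{-1}$. Since $\jj\omega RT(s)=I+RA$, for $|\omega|\geq1/4$ this response has norm at most $1/\nu+4(1+1/\nu)\leq9/\nu$.

Fix a real Schwartz function $\phi$ with $\|\phi\|_2=1$ and Fourier support in $[-1,1]$. Put $\phi_s(t)\define\delta^{1/4}\phi(\sqrt\delta(t-s))$. Then $\phi_sy$ has Fourier support in $|\omega|\geq1/4$, so
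\begin{equation}\label{eq:window}
\nu\|\phi_sy\|_2\leq9\|L_s(\phi_sy)\|_2.
\end{equation}
Moreover,
\begin{multline*}
L_s(\phi_sy)=\phi_sLy+\dot\phi_s(I-F(s))y\\
+\phi_s(F(t)-F(s))(\dot y+Ay).
\end{multline*}
Since $\|\dot y+Ay\|_2\leq3\|y\|_2$, the norms of these three terms in $L^2(ds\,dt)$ are at most
\[
\|Ly\|_2,\qquad\sqrt\delta\,\|\phi'\|_2\|y\|_2,\qquad3\sqrt\delta\,\|u\phi(u)\|_2\|y\|_2.
\]
Taking the $L^2(ds)$ norm of \eqref{eq:window} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:comm}]
Both sides are sums over the blocks, so we may assume $T=\tau I$. Write $\tau\dot x=\frac{d}{dt}(\tau x)-\dot\tau x$ and integrate by parts. This gives
\[
r_\lambda(t)=Q_\lambda(\dot\tau x)(t)+\int\psi'(u)(\alpha-\beta)\,x(t-u/\lambda)\,du,
\]
where $\alpha\define\lambda\tau(t)$ and $\beta\define\lambda\tau(t-u/\lambda)$. By \eqref{eq:LP}, the first term has norm at most $\delta\|x\|_2$ in $L^2(dt\,d\lambda/\lambda)$.

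For the second term, note that $|\alpha-\beta|\leq\delta|u|$. Hence
\[
|\alpha-\beta|\leq\sqrt{\delta|u|}\,(\sqrt\alpha+\sqrt\beta),\qquad \frac{1+\beta}{1+\alpha}\leq1+|u|.
\]
With $\chi(\alpha)\define\sqrt\alpha/(1+\alpha)$ and $P(u)\define1/(\pi(1+u^2))$, we obtain
\[
|\psi'(u)|\frac{|\alpha-\beta|}{1+\alpha}\leq C\sqrt\delta\,P(u)\big(\chi(\alpha)+\chi(\beta)\big)
\]
for an absolute constant $C$. Let $P_\lambda(t)\define\lambda P(\lambda t)$. The second term, divided by $1+\alpha$, is then bounded pointwise by $C\sqrt\delta$ times
\begin{equation}\label{eq:two}
\chi(\lambda\tau)\,(P_\lambda*|x|)+P_\lambda*\big(\chi(\lambda\tau)|x|\big).
\end{equation}

For each $t$, we have $\int_0^\infty\chi(\lambda\tau(t))^2\,d\lambda/\lambda=1$. So the first summand in \eqref{eq:two} has norm at most $\|\sup_\lambda P_\lambda*|x|\|_2$. By the Hardy--Littlewood maximal theorem \cite[Chapters I and III]{Stein}, this is at most an absolute constant times $\|x\|_2$. For the second summand, apply Young's inequality for each $\lambda$ and then integrate in $\lambda$. Its norm is at most $\|x\|_2$.
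\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:res}]
Let $p(z)\define\det(\mathrm{diag}(z)-A)$ for $z\in\mathbb{C}^n$. If the conclusion fails, there is $\Gamma$ such that
\begin{equation}\label{eq:grad}
\tau_i|\partial_ip(\jj\tau)|\leq\Gamma\max\{1,\tau_i\}\,|p(\jj\tau)|
\end{equation}
for all $i$ and all $\tau\in(0,\infty)^n$. We show that then $\nu(A)>0$, contrary to Proposition~\ref{P:margin}. We use twice the following fact: near one of its roots, a nonzero polynomial $q$ cannot satisfy $|q'|\leq C|q|$.

\emph{Step 1: every $A_{\sigma,\sigma}$ is invertible.} Suppose that $A_{\sigma,\sigma}$ is singular. Since $A$ is invertible, $\sbar\neq\emptyset$. Define the real polynomial
\[
g(\alpha,\beta)\define\beta^{|\sbar|}p(z),\qquad z_i=\begin{cases}\alpha,&i\in\sigma,\\1/\beta,&i\in\sbar.\end{cases}
\]
Then $g(\alpha,0)=\det(\alpha I-A_{\sigma,\sigma})$, and $g(0,\beta)$ has leading coefficient $\det(-A)\neq0$. So $g$ contains a pure power of each variable and has no constant term.

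The Newton polygon of $g$ therefore has a compact edge, with a normal $(k,l)$ consisting of coprime positive integers. Let $g_0$ be the sum of the terms on that edge. For some integer $m$,
\[
r^{-m}g(r^k\alpha,r^l\beta)\to g_0(\alpha,\beta)\quad\text{as }r\downarrow0,
\]
coefficientwise. Moreover, $g_0$ is a monomial times a nonempty product of factors $\alpha^l-b\beta^k$ with $b\in\mathbb{C}\setminus\{0\}$.

Consequently $g_0(s,1/s)$ is not identically zero, and it vanishes at all solutions of an equation $s^{k+l}=b$. As $k+l\geq2$, these solutions sum to zero, so one of them has $\re s\geq0$. On the other hand, $D$-stability gives $g(r^ks,r^l/s)\neq0$ for $\re s>0$. By Hurwitz's theorem, $g_0(s,1/s)$ has no zero there. It thus has a zero $\jj\omega$ with real $\omega\neq0$, and by conjugation we may take $\omega>0$.

Put $q_r(t)\define r^{-m}g(\jj r^kt,\,r^l/(\jj\omega))$. Summing \eqref{eq:grad} over $i\in\sigma$ gives $|tq_r'(t)|\leq n\Gamma|q_r(t)|$ for $0<t\leq r^{-k}$. The limit $q_0(t)=g_0(\jj t,1/(\jj\omega))$ satisfies the same inequality for all $t>0$. But $q_0$ is a nonzero polynomial with $q_0(\omega)=0$, a contradiction.

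\emph{Step 2: $\nu(A)>0$.} Suppose that $(\jj T^k-A)v^k\to0$ with $|v^k|=1$. Passing to a subsequence, let $v^k\to v$ and $\tau^k\to\tau\in[0,\infty]^n$, and put $\sigma=\{i\mid\tau_i<\infty\}$. Since $T^kv^k$ is bounded, $v_{\sbar}=0$. So $v_\sigma$ is a nonzero null vector of $\jj T_\sigma-A_{\sigma,\sigma}$.

The polynomial $q(t)\define\det(\jj tT_\sigma-A_{\sigma,\sigma})$ thus has $q(1)=0$, while $q(0)\neq0$ by Step 1. It is the coefficientwise limit of
\[
q^k(t)\define p(\jj t\tau_\sigma^k,\,\jj\tau_{\sbar}^k)\Big/\prod\nolimits_{i\in\sbar}(\jj\tau_i^k).
\]
Since $\tau_\sigma^k$ is bounded, summing \eqref{eq:grad} over $i\in\sigma$ gives $|(q^k)'|\leq C|q^k|$ on $[1/2,2]$, with $C$ independent of $k$. Hence $|q'|\leq C|q|$ there, a contradiction.
\end{proof}

\end{document}
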